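\documentclass[10pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\eps{\varepsilon}
\def\del{\partial}
\def\Op{\operatorname{Op}}
\def\dist{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{High-frequency parametric optimization\\ of a partially absorbing wall in a rectangular room}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the Helmholtz equation in a rectangle with one Dirichlet side and two reflective sides. The side facing the Dirichlet one carries an absorbing material whose Robin coefficient and absorption are of the order of the wave number $k$. If this wall is fully covered, the norm of the solution operator has peaks of order $k$. We prove that for every volume fraction $\beta\in\,]0,1[$ and every $s>1/2$, one fixed subset of the wall of relative length $\beta$ reduces this norm to $O(k^s)$. The subset depends neither on the frequency nor on the depth of the room. The exponent $1/2$ is optimal: for each fixed distribution of the material, even a relaxed one, the norm is not $o(k^{1/2})$ for almost every depth. For the wave equation with boundary damping, the energy of classical solutions decays like $t^{-1}$ with the full wall. An arbitrarily small quantity of the same material achieves every exponent below $4/3$, and no distribution exceeds $4/3$ on a set of depths of positive measure. The improvement over the full wall also holds in rectangular rooms of any dimension.
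\end{abstract}

\section{Introduction}

This article concerns the placement of an absorbing material on one wall $\Gamma$ of a rectangular room. The design parameter is the characteristic function $\chi$ in the boundary condition $\frac{\del u}{\del n}+\alpha(k)\chi u=0$ for the Helmholtz equation. Magoul\`es, Menoux and Rozanova-Pierrat~\cite{MMR} ask whether a small fixed quantity of material, well distributed, can absorb at least as well as the fully covered wall. They prove that the relaxed problem has a minimizer on a bounded frequency range. In a square, for one source and one range, they also find numerically a half-covered wall which does better than the full one. For related optimization problems with Robin conditions we refer to~\cite{HRT,MNOR,MP}.

We answer this question in the same geometry, for the worst volume source and for all high frequencies at once. We assume that $|\alpha(k)|$ and $-\Im\alpha(k)$ are of order $k$, as for the usual impedance condition. An arbitrarily small quantity of material then does better than the full wall \emph{by a power of the frequency}. We also find the best power that one distribution can provide on a set of room depths of positive measure. In the following table, $R(k,\chi)$ is the $L^2$ norm of the solution operator, and the last column concerns the wave equation with $\frac{\del w}{\del n}+\chi\del_tw=0$ on $\Gamma$.
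\begin{center}
\begin{tabular}{lcc}
\hline
Distribution & Peaks of $R(k,\chi)$ & Energy decay\\
\hline
full wall, every depth & of order $k$ & $t^{-1}$\\
our set, of any length, every depth & $O(k^{1/2+\eps})$ & $O(t^{-4/3+\eps})$\\
any fixed $\chi$, almost every depth & not $o(k^{1/2})$ & not $O(t^{-4/3-\eps})$\\
\hline
\end{tabular}
\end{center}
The main result is Theorem~\ref{ThMain}. Its consequences for the frequency range energy of~\cite{MMR} and for the time decay are Theorems~\ref{ThRange} and~\ref{ThDecay}.

It is classical in acoustics that a uniform wall absorbs grazing waves poorly~\cite{Morse}. Non-uniform coverings were studied by perturbation methods in~\cite{MB}. The first line of the table is essentially known. The sharp energy decay $t^{-1}$ was obtained by Batty, Paunonen and Seifert~\cite{BPS} for a square damped on one side, and by Wang~\cite{W1,W2} on cylinders and product manifolds. Polynomial rates for a damping on an open part of the boundary of a rectangle are given in~\cite{PSV}. For \emph{interior} damping, the rate is known to depend on the way the damping vanishes and on the shape of its support~\cite{AK,AL,DK,Stahn}, and this suggested the graded holes used below. We know of no earlier proof that removing material from a wall improves the exponent, nor of a lower bound of order $k^{1/2}$ for arbitrary distributions.

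The mechanism is as follows. A grazing wave sees a Robin coefficient of order $k$ almost as a Dirichlet condition, and so loses little energy. We open holes in the absorber and fill them with a diluted material of density about $k^{-1/2}$. This density matches the impedance of the waves diffracted by the holes. A fixed design must contain such holes for every $k$, and two difficulties arise. First, the diffracted waves may resonate in the room and cancel the effect of the holes. We avoid this by using several periods, of which at least one is non-resonant. Second, the holes meant for higher frequencies are almost reflective at the frequency $k$. We show that a wave cannot hide in them, using evanescent test functions and the structure of the resonant modes along arithmetic progressions.

Section~\ref{SecModel} presents the model and its elementary estimates. Section~\ref{SecParam} states the optimization problem and the main theorem. The distribution is constructed in Subsection~\ref{SubCons}, the upper bound is proved in Subsections~\ref{SubLoc}--\ref{SubCores}, and the lower bound in Subsection~\ref{SubLow}. Section~\ref{SecEnergy} treats the frequency range energy, the time decay and higher dimensions.

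\section{Model and its well-posedness properties}\label{SecModel}

Let $\Omega=\,]0,\pi[\,\times\,]0,L[$, where $L>0$ is the depth. We set $\Gamma=\{y=0\}$, $\Gamma_{Dir}=\{y=L\}$ and $\Gamma_{Neu}=\{x=0\}\cup\{x=\pi\}$. Up to scaling, the square of~\cite{MMR} is the case $L=\pi$. A \emph{distribution} is a measurable function $\chi:\Gamma\to[0,1]$ with $\int_\Gamma\chi>0$. The material is a continuous function $\alpha$ of $k>0$ with $\Re\alpha\ge0$ and $\Im\alpha<0$, such that for some $c_\alpha>0$
\begin{equation}\label{EqAlpha}
c_\alpha k\le-\Im\alpha(k)\le|\alpha(k)|\le k/c_\alpha\qquad(k\ge1).
\end{equation}
For $F\in L^2(\Omega)$, $\eta\in L^2(\Gamma)$ and $\lambda\in\R$ we consider
\begin{equation}\label{EqHelm}
\left\{\begin{array}{l}
(\Delta+\lambda)u=F\ \text{ in }\Omega,\\[2pt]
\frac{\del u}{\del n}=0\text{ on }\Gamma_{Neu},\quad u=0\text{ on }\Gamma_{Dir},\quad
\frac{\del u}{\del n}+\alpha(k)\chi u=\chi^{1/2}\eta\text{ on }\Gamma.
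\end{array}\right.
\end{equation}
The Helmholtz problem is the case $\lambda=k^2$. The values $\lambda<k^2$ serve for higher dimensions. With $V(\Omega)=\{u\in H^1(\Omega)\,|\,u=0\text{ on }\Gamma_{Dir}\}$, the weak formulation for $u\in V(\Omega)$ is
\[
\forall v\in V(\Omega)\qquad
\mathfrak a(u,v):=\int_\Omega(\nabla u\cdot\nabla v-\lambda uv)+\alpha\int_\Gamma\chi uv
=-\int_\Omega Fv+\int_\Gamma\chi^{1/2}\eta v .
\]
The form $\mathfrak a$ is bilinear and symmetric. Norms without an index are $L^2$ norms, and $X\lesssim Y$ means $X\le CY$ with $C$ independent of $k$, $\lambda$ and the sources.

Let $\eta=0$. The choice $v=\overline u$ gives
\begin{equation}\label{EqEnergy}
|\Im\alpha|\int_\Gamma\chi|u|^2\le\|F\|\|u\|,\qquad
\|\nabla u\|^2\le\lambda\|u\|^2+\|F\|\|u\|.
\end{equation}
We extend all functions evenly in $x$ to $\T=\R/2\pi\Z$, and put
\[
f=u(\cdot,0),\qquad g=\alpha\chi f,\qquad
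\kappa_n=\sqrt{\lambda-n^2}\in\R^+\cup i\R^+,\qquad\langle\kappa_n\rangle=1+|\kappa_n|.
\]
An index $n\in\Z$ on a function denotes its Fourier coefficient in $x$. Integrals over $\T$ are normalized so that $\|f\|^2=\sum|f_n|^2$. We have $u_n''+\kappa_n^2u_n=F_n$, with $u_n(0)=f_n$, $u_n'(0)=g_n$ and $u_n(L)=0$. Multiplying by $\sin\kappa_n(L-y)$ and integrating, we obtain
\begin{equation}\label{EqModal}
g_n\sin\kappa_nL+f_n\kappa_n\cos\kappa_nL=-\int_0^LF_n(y)\sin\kappa_n(L-y)\,dy .
\end{equation}
Moreover,
\begin{equation}\label{EqInterior}
\|u\|^2\lesssim\|f\|^2+\sum_n\frac{|g_n|^2}{\langle\kappa_n\rangle^2}+\|F\|^2 .
\end{equation}
For the modes with $\kappa_n^2\ge-1$, this is Duhamel's formula from $y=0$. For the others, it follows from $|\kappa_n|^2\|u_n\|^2\le|f_n||g_n|+\|F_n\|\|u_n\|$.

\begin{lemma}\label{LemWP}
For every distribution $\chi$, every $k>0$ and every $\lambda\in\R$, the form $\mathfrak a$ defines an isomorphism from $V(\Omega)$ onto its dual. Let $R(k,\chi)$ be the norm on $L^2(\Omega)$ of the map $F\mapsto u$ for $\lambda=k^2$ and $\eta=0$. If $k\ge1$ and $\lambda=k^2$, the solution of~\eqref{EqHelm} satisfies
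\begin{equation}\label{EqComp}
\|u\|\le R(k,\chi)\|F\|+\Big(\frac{R(k,\chi)}{c_\alpha k}\Big)^{1/2}\|\eta\|.
\end{equation}
\end{lemma}

\begin{proof}
By the Fredholm alternative, the first statement reduces to uniqueness. If the sources vanish, then $\chi f=0$ by~\eqref{EqEnergy}, so $g=0$. By~\eqref{EqModal}, $f$ is a trigonometric polynomial. It vanishes on a set of positive measure, hence $f=0$, and $u=0$ by~\eqref{EqInterior}.

For~\eqref{EqComp}, let $v$ be the solution with the sources $(\overline u,0)$. By symmetry,
$\|u\|^2=-\mathfrak a(v,u)=\int_\Omega Fv-\int_\Gamma\chi^{1/2}\eta v$.
We conclude with $\|v\|\le R\|u\|$ and $c_\alpha k\int_\Gamma\chi|v|^2\le R\|u\|^2$.
\end{proof}

\section{Parametric optimization problem on an unbounded frequency range}\label{SecParam}

As in~\cite{MMR}, for $\beta\in\,]0,1[$ let $U^*_{ad}(\beta)$ be the set of distributions with mean value $\beta$, and let $U_{ad}(\beta)$ be its subset of characteristic functions.

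\begin{definition}[High-frequency optimization problem]\label{DefPb}
Let $\mathcal L\subset\,]0,\infty[$ be a set of depths of positive Lebesgue measure, for instance a small tolerance interval. The problem is to minimize, on $U_{ad}(\beta)$ or on $U^*_{ad}(\beta)$, the growth exponent
\[
s_{\mathcal L}(\chi)=\sup_{L\in\mathcal L}\ \limsup_{k\to\infty}\frac{\log R(k,\chi)}{\log k}.
\]
\end{definition}

\begin{theorem}\label{ThMain}
Assume~\eqref{EqAlpha}.
\begin{enumerate}
\item[(i)] If $\chi$ is bounded below by a positive constant, then $0<\limsup_{k\to\infty}R(k,\chi)/k<\infty$ for every $L$.
\item[(ii)] Let $s>1/2$ and $\delta>0$. There are disjoint Borel sets $E_0,E_1\subset\Gamma$, depending only on $s$ and $\delta$, with $|E_0|+|E_1|<\delta$ and the following property. For every $L$ there are $C$ and $k_0$ such that every distribution with $\chi=0$ on $E_0$ and $\chi=1$ on $E_1$ satisfies
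\[
R(k,\chi)\le Ck^s\qquad(k\ge k_0).
\]
More generally, $\|u\|\le Ck^s\|F\|$ in~\eqref{EqHelm} for $\eta=0$, $k\ge k_0$ and all $\lambda\le k^2$.
\item[(iii)] For every distribution $\chi$, we have $\limsup_{k\to\infty}R(k,\chi)/k^{1/2}>0$ for almost every $L$.
\end{enumerate}
Consequently, for all $\beta\in\,]0,1[$ and all $\mathcal L$ as in Definition~\ref{DefPb},
\begin{equation}\label{EqValue}
\inf_{U_{ad}(\beta)}s_{\mathcal L}=\inf_{U^*_{ad}(\beta)}s_{\mathcal L}=\frac12,
\end{equation}
whereas the constant distributions $\chi\equiv1$ and $\chi\equiv\beta$ have exponent $1$.
\end{theorem}

To deduce~\eqref{EqValue}, take $\delta<\pi\min(\beta,1-\beta)$ and complete $E_1$, outside $E_0$, to a set of length $\pi\beta$.

\begin{remark}
By (ii), any distribution reaches the bound $Ck^s$ after a modification on a set of arbitrarily small length. This applies to the full wall, and to a distribution optimized on a bounded frequency range. The result is asymptotic, and $k_0$ is very large. The exceptional set of depths in (iii) may depend on $\chi$. We do not know whether it is empty, nor whether the infimum in~\eqref{EqValue} is attained.
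\end{remark}

\begin{proof}[Proof of (i)]
By~\eqref{EqEnergy}, $k\|f\|^2+k^{-1}\|g\|^2\lesssim\|F\|\|u\|$. Hence~\eqref{EqInterior} gives $\|u\|\lesssim k\|F\|$, for every $\lambda$. Now take $\lambda=k^2$ and $F=\cos(mx)\sin(\pi y/L)$, and set $k_m^2=m^2+\pi^2/L^2$. Green's formula gives
\[
-\|F\|^2=\mathfrak a(u,F)=(k_m^2-k^2)\int_\Omega uF+\int_\Gamma u\frac{\del F}{\del n}.
\]
Thus $1\lesssim|k^2-k_m^2|\|u\|+(\|u\|/k)^{1/2}$, and
\begin{equation}\label{EqPeak}
\|u\|\gtrsim k\quad\text{whenever }|k^2-k_m^2|\le1/m.\qedhere
\end{equation}
\end{proof}

\subsection{Construction of the distribution}\label{SubCons}

We fix $0<\eps\le1/100$, to be chosen at the end in terms of $s$, and write $\|t\|_\Z=\dist(t,\Z)$. The first lemma is the classical divided difference argument for integer points near a curve, see~\cite{HS}.

\begin{lemma}\label{LemDD}
Let $\phi$ be a real $C^r$ function on an interval, with $2(r+1)\delta\le|\phi^{(r)}|/r!\le A$ and $\delta>0$. If $h_0<\dots<h_r$ are integers of this interval with $\|\phi(h_a)\|_\Z\le\delta$, then $h_r-h_0\ge(2A)^{-2/(r(r+1))}$.
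\end{lemma}

\begin{proof}
Let $z_a$ be an integer nearest to $\phi(h_a)$, and let $z=\sum_az_a\prod_{b\ne a}(h_a-h_b)^{-1}$. By the mean value theorem for divided differences, $|z-\phi^{(r)}(\xi)/r!|\le(r+1)\delta$ for some $\xi$. Hence $0<|z|\le2A$. Since $z\prod_{a<b}(h_b-h_a)$ is an integer, the product is at least $1/(2A)$.
\end{proof}

The next lemma provides the periods of the holes.

\begin{lemma}\label{LemPeriods}
There is an integer $M=M(\eps)$ such that, for every large $Q$, there is a set $\mathcal Q$ of at most $M$ integers of $[Q,2Q]$ with the following property. For all $S\in[1,Q^{1/\eps}]$ and $|\tau|\le1/2$, some $q\in\mathcal Q$ satisfies
\[
\big\|S\sqrt{hq+\tau}\big\|_\Z\ge Q^{-4}\quad\text{for all integers }1\le h\le Q^{\eps^2/2}.
\]
\end{lemma}

\begin{proof}
Fix $S,\tau,h$ and let $\phi(q)=S\sqrt{hq+\tau}$ on $[Q,2Q]$. Then $|\phi^{(r)}|\asymp S\sqrt{hQ}\,Q^{-r}$. This last quantity lies in $[Q^{-2},Q^{-1}]$ for some $r$ with $2\le r\le1/\eps+3$, and then $2/(r(r+1))\ge3\eps^2/2$. By Lemma~\ref{LemDD}, only $O(Q^{1-3\eps^2/2})$ integers $q$ satisfy $\|\phi(q)\|_\Z\le Q^{-3}$. Call $q$ bad for $(S,\tau)$ if this happens for some $h\le Q^{\eps^2/2}$. The proportion of bad $q$ is $O(Q^{-\eps^2})$.

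Take a net of pairs $(S,\tau)$ of mesh $Q^{-6-1/\eps}$, with at most $Q^{13+3/\eps}$ points. Draw $M$ integers of $[Q,2Q]$ independently and uniformly, where $M\eps^2>13+3/\eps$. With positive probability, at no point of the net are they all bad. Moving $(S,\tau)$ to the nearest point of the net changes $\phi$ by $O(Q^{-6})$, which ends the proof.
\end{proof}

We fix, in this order, the following constants, which depend only on $\eps$. Let $\sigma=\eps^4$ and $p=\lceil10/\eps\rceil$, let $j_*$ be an integer with $\sigma(1+\eps)^{j_*}\ge40$, and let
\begin{equation}\label{EqConst}
\theta=(400\,pM^2j_*^2)^{-1},\qquad H_0=\lceil2p/\theta\rceil,\qquad d=(H_0!)^p .
\end{equation}
For a large $K_0$ and $i,j\ge0$ we set
\[
K_i=K_0^{(1+\eps)^i},\qquad Q_j=K_j^\eps,\qquad r_{i,j}=Q_j^{-1}(K_iK_j)^{-\sigma},\qquad N_i=\lceil e^{K_i}\rceil .
\]
Let $\mathcal Q_j$ be given by Lemma~\ref{LemPeriods} for $Q=Q_j$. With the notation
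$B(q,r)=\{x\in\T\,|\,\dist(x,\frac{2\pi}q\Z)<r\}$, we define the \emph{holes} and the \emph{comb} of stage $i$ by
\[
O_i=\bigcup_{j\ge i}\ \bigcup_{q_0\in\mathcal Q_j}B(q_0d^{\,j-i},r_{i,j}),\qquad
\mathcal C_i=B\big(N_i,\pi K_i^{-1/2}/N_i\big).
\]
We call $j$ the \emph{generation} of a hole. We have $O_{i+1}\subset O_i$. The comb $\mathcal C_i$ has period $2\pi/N_i$ and density $K_i^{-1/2}$. The sets of Theorem~\ref{ThMain} are the intersections with $]0,\pi[$ of the even sets
\begin{equation}\label{EqE}
E_1=\bigcup_{i\ge0}(\mathcal C_i\setminus O_i),\qquad E_0=O_0\setminus E_1 .
\end{equation}
Generation $j$ contributes at most $4Md^jK_j^{-\sigma}$ to the length of any $O_i$. If $K_0$ is large, then for all $j$
\begin{equation}\label{EqSums}
\sum_{l\ge j}4Md^lK_l^{-\sigma}\le K_j^{-\sigma/2},\qquad\sum_{l\ge j}K_l^{-1/2}\le2K_j^{-1/2}.
\end{equation}
In particular, we can fix $K_0$ so that $|E_0|+|E_1|<\delta$. Since the sets $O_i$ decrease, every $\chi$ as in (ii) satisfies, for all $i$,
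\begin{equation}\label{EqChi}
\chi=1\ \text{ on }\mathcal C_{i+1}\setminus O_{i+1},\qquad
\chi\le\sum_{l>i}\mathbf 1_{\mathcal C_l}\ \text{ on }O_i .
\end{equation}

\subsection{Local estimates for a fixed frequency}\label{SubLoc}

Until the end of Subsection~\ref{SubCores}, $\chi$ satisfies~\eqref{EqChi}, $k$ is large, and $u$ solves~\eqref{EqHelm} with $\eta=0$ and $\lambda\le k^2$. If $\lambda\le-1$, then $\|u\|\le\|F\|$ by~\eqref{EqEnergy}. So we assume $\lambda\ge-1$ and put $\mu=\max(\lambda,0)^{1/2}$. Constants may depend on $\eps$, $K_0$, $L$ and $c_\alpha$. We write $X\lessapprox Y$ for $X\lesssim k^{c\eps}Y$ with an \emph{absolute} constant $c$. Set
\[
D=\Big(k\int_\T\chi|f|^2\Big)^{1/2}+\|F\|+k^{-2}\|u\| .
\]
Our aim is the estimate $\|u\|\lessapprox k^{1/4}D$. By~\eqref{EqEnergy}, the trace theorem and the Sobolev inequality,
\begin{equation}\label{EqCrude}
\|g\|\lesssim k^{1/2}D,\qquad\|f\|_{L^4}\lesssim\|f\|_{H^{1/2}}\lesssim k^3D .
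\end{equation}

Let $i$ be the stage with $K_i\le k<K_{i+1}$. We put $\omega=K_i^{\eps\sigma/2}$ and $\rho_j=r_{i,j}/\omega$, so that $r_{i+1,j}=\rho_j/\omega$. With $a_*=\lceil20/(\eps\sigma)\rceil$ we have $\omega^{-a_*}\le k^{-5}$.

A \emph{family} is a pair $(j,q_0)$ with $i\le j\le i+j_*$ and $q_0\in\mathcal Q_j$. For a family we write $q^*=q_0d^{\,j-i}$, and we call $B(q^*,\omega\rho_j)\subset O_i$ its \emph{collar}. If $j>i$, we also write $q=q^*/d$, and we call $B(q,\rho_j/\omega)\subset O_{i+1}$ its \emph{core}. There are at most $Mj_*$ cores, and $Z$ denotes their union. By~\eqref{EqSums} and the choice of $j_*$, we have $|O_{i+1}\setminus Z|\le k^{-20}$. As $k\to\infty$, both $q^*\rho_j$ and $\rho_{j+1}/\rho_j$ tend to $0$. Finally,
\begin{equation}\label{EqRho}
(q^*\rho_j)^{-1}\le(Q_j\rho_j)^{-1}\le K_j^{3\sigma}=Q_j^{3\eps^3}.
\end{equation}

We say that $\varphi\in L^2(\T)$ is \emph{localized with size $A$} for a family if
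\[
\|(e^{iq^*x}-1)^a\varphi\|\lesssim(q^*\rho_j)^aA\qquad(0\le a\le a_*).
\]
For a sequence $T$ on $\Z$, let $\Op(T)$ be the associated Fourier multiplier, and let $\nabla_*T(n)=T(n-q^*)-T(n)$.

\begin{lemma}\label{LemLoc}
\begin{enumerate}
\item[(a)] $\|f\|_{L^2(\T\setminus Z)}\lessapprox k^{-1/4}D$.
\item[(b)] If a trigonometric polynomial $\varphi$ of degree at most $k^C$ is localized with size $A$ for some family, then $|\langle g,\varphi\rangle|\lesssim k^{1/4}DA$.
\item[(c)] If $\varphi$ is localized with size $A$, and $|\nabla_*^aT|\lesssim(q^*\rho_j)^aA'$ for $0\le a\le a_*$, then $\Op(T)\varphi$ is localized with size $AA'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $W=|f|^2\mathbf 1_{\T\setminus Z}$. By~\eqref{EqChi} and~\eqref{EqCrude},
\[
\int_{\mathcal C_{i+1}}W\le\int_\T\chi|f|^2+k^{-10}\|f\|_{L^4}^2\lesssim D^2/k .
\]
The set $Z$ consists of at most $k^C$ intervals, and $\|f(\cdot+t)-f\|\lesssim|t|^{1/2}\|f\|_{H^{1/2}}$. Hence~\eqref{EqCrude} gives $\|W(\cdot+t)-W\|_{L^1}\lesssim k^{C}|t|^{1/2}D^2$. Since $N_{i+1}\ge e^k$, the displayed bound also holds for the translates of $\mathcal C_{i+1}$ by $t\in[0,2\pi/N_{i+1}]$. Averaging in $t$ gives $K_{i+1}^{-1/2}\int_\T W\lesssim D^2/k$. It remains to use $K_{i+1}\le k^{1+\eps}$.

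(b) Outside the collar, $|e^{iq^*x}-1|\gtrsim q^*\omega\rho_j$, so the $L^2$ norm of $\varphi$ there is $O(k^{-5}A)$. For $l>i$ the degree of $|\varphi|^2$ is less than $N_l$, so $\int_{\mathcal C_l}|\varphi|^2=K_l^{-1/2}\|\varphi\|^2$. By~\eqref{EqChi} and~\eqref{EqSums}, $\int_\T\chi|\varphi|^2\lesssim k^{-1/2}A^2$. We conclude by the Cauchy--Schwarz inequality $|\langle g,\varphi\rangle|\lesssim D(k\int_\T\chi|\varphi|^2)^{1/2}$.

(c) Multiplication by $e^{iq^*x}-1$ acts as $\nabla_*$ on Fourier coefficients. The claim follows from the discrete Leibniz rule and Parseval's identity.
\end{proof}

\subsection{Absorption of the grazing modes}\label{SubGraz}

We distinguish two regimes, and in each we define two numbers $b\ge\mu$ and $\underline\kappa$:
\[
\text{(A)}\quad\mu\ge k^{1/2}:\ \ b=\mu,\ \ \underline\kappa=\mu^{1/2};\qquad\qquad
\text{(B)}\quad\mu<k^{1/2}:\ \ b=2k^{1/2},\ \ \underline\kappa=k^{1/2}.
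\]
The planar Helmholtz problem only needs regime (A). In both regimes, $k^{1/4}\le\underline\kappa\le k^{1/2}$, and $(\xi^2-\lambda)^{1/2}\ge\underline\kappa$ for $\xi\ge b+1$. The next lemma shows that the cores do not affect the nearly grazing and the evanescent part of $f$.

\begin{lemma}\label{LemEvan}
We have $\big(\sum_{b-2/\rho_i\le n\le k^2}|f_n|^2\big)^{1/2}\lessapprox k^{1/4}D/\underline\kappa$.
\end{lemma}

\begin{proof}
Fix a smooth function $\gamma_0\ge0$, not identically zero, supported in $[1,2]$. For a family with $j>i$, set
\[
\Psi(x)=\frac{\sum_{h\in\Z}\gamma_0(hq\rho_j)e^{ihqx}}{\sum_{h\in\Z}\gamma_0(hq\rho_j)} .
\]
Its spectrum lies in $[1/\rho_j,2/\rho_j]$. We have $|\Psi|\le1$ everywhere, and $|1-\Psi|\le2/\omega$ on the core. Summation by parts gives $|(e^{iqx}-1)^a\Psi|\lesssim(q\rho_j)^a$. The same holds with $q^*$ in place of $q$, because $|e^{iq^*x}-1|\le d|e^{iqx}-1|$.

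List these functions as $\Psi_1,\Psi_2,\dots$, repeating each of them $a_*$ times. The list has bounded length. The product $\Pi=\prod_l(1-\Psi_l)$ is therefore $O(1)$ on $\T$ and $O(k^{-5})$ on $Z$. Let $\psi$ have norm $1$ and spectrum in $[b-2/\rho_i,k^2]$. We write
\[
\psi=\psi\Pi+\sum_l\psi^{(l)},\qquad\psi^{(l)}=\psi\,\Psi_l\prod_{l'<l}(1-\Psi_{l'}).
\]
By Lemma~\ref{LemLoc}(a) and~\eqref{EqCrude}, $|\langle f,\psi\Pi\rangle|\lessapprox k^{-1/4}D\le k^{1/4}D/\underline\kappa$.

The polynomial $\psi^{(l)}$ has degree at most $k^C$. It is localized with size $1$ for the family of $\Psi_l$, of generation $j>i$. All the functions $\Psi_{l'}$ have positive spectrum, so the spectrum of $\psi^{(l)}$ lies in $n\ge b+1/(2\rho_j)$. These modes are evanescent, with $|\kappa_n|\ge\underline\kappa\ge k^{1/4}$. For them~\eqref{EqModal} gives
\[
f_n=-g_n/|\kappa_n|+O\big(k^{-5}|g_n|+\|F_n\|/\underline\kappa\big).
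\]
Let $\zeta$ be real and smooth, with $\zeta=0$ on $]-\infty,1/4]$ and $\zeta=1$ on $[1/2,\infty[$. Set $T(\xi)=\zeta(\rho_j(\xi-b))(\xi^2-\lambda)^{-1/2}$. The roots of $\xi^2-\lambda$ are at distance at least $1/(4\rho_j)$ from the support of $T$, so $|T^{(a)}|\lesssim\rho_j^a/\underline\kappa$. By Lemma~\ref{LemLoc}(c) and (b),
\[
|\langle f,\psi^{(l)}\rangle|\lesssim|\langle g,\Op(T)\psi^{(l)}\rangle|+D/\underline\kappa\lesssim k^{1/4}D/\underline\kappa .
\]
We sum over $l$ and take the supremum over $\psi$.
\end{proof}

\begin{lemma}\label{LemFlux}
We have $\big(\sum_n|g_n|^2/\langle\kappa_n\rangle^2\big)^{1/2}\lessapprox k^{1/4}D$.
\end{lemma}

\begin{proof}
Fix a real $\gamma_1\in C_c^\infty(]-1,1[)$ with $\gamma_1(0)=1$. For a family, let
$\Phi(x)=\sum_{h\in\Z}\gamma_1(hq^*\rho_j)e^{ihq^*x}$.
This polynomial has mean value $1$ and degree at most $1/\rho_j$. Summation by parts gives
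\begin{equation}\label{EqPhi}
|(e^{iq^*x}-1)^a\Phi|\lesssim(q^*\rho_j)^{a-1}.
\end{equation}

\emph{Regime (A).} Let $m$ be an integer nearest to $\mu$. For $|n|\ne m$ we have $|\kappa_n|^2\ge\mu/2\ge k^{1/2}/2$, so these terms are controlled by~\eqref{EqCrude}. Since $g_{-m}=g_m$, it remains to bound $g_m$.

Put $\tau=\mu-m$ and $S=L\sqrt{\mu+m}/\pi\in[1,K_i]$. Let $q^*\in\mathcal Q_i$ be given by Lemma~\ref{LemPeriods}, and let $\Phi$ be associated with the family $(i,q^*)$. Consider the modes $n=m+hq^*$ with $0<|h|q^*\le1/\rho_i$. By~\eqref{EqRho}, $|h|\le Q_i^{\eps^2/2}$ and $|h|q^*\le k^{2\eps}$. In particular, $|\kappa_n|\lessapprox\mu^{1/2}$.

If $h>0$, the mode is evanescent, and~\eqref{EqModal} gives $|g_n|\lesssim|\kappa_n||f_n|+\|F_n\|$. If $h<0$, then
\[
L\kappa_n/\pi=S\sqrt{|h|q^*+\tau}+O(k^{3\eps-1/4}),
\]
so $|\sin\kappa_nL|\gtrsim k^{-4\eps}$ by the choice of $q^*$. In both cases, \eqref{EqModal} and Lemma~\ref{LemEvan} give
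\[
|g_n|\lessapprox\mu^{1/2}|f_n|+\|F\|\lessapprox k^{1/4}D .
\]
Now
\[
g_m=\langle g,e^{imx}\Phi\rangle-\sum_{h\ne0}\gamma_1(hq^*\rho_i)\,g_{m+hq^*}.
\]
The sum has $O(k^\eps)$ terms. The first term is $\lessapprox k^{1/4}D$ by~\eqref{EqPhi}, \eqref{EqRho} and Lemma~\ref{LemLoc}(b). Hence $|g_m|\lessapprox k^{1/4}D$.

\emph{Regime (B).} The terms with $|n|>b$ are controlled by~\eqref{EqCrude}. Let $j$ be the least index with $Q_j\ge2b$. Then $i<j\le i+j_*$ and $Q_j\lessapprox k^{1/2}$. Take any family of generation $j$. By~\eqref{EqRho}, $(q^*\rho_j)^{-1}\lessapprox1$ and $1/\rho_j\lessapprox k^{1/2}$.

Let $\psi$ have norm $1$ and spectrum in $[-b,b]$. Lemma~\ref{LemLoc}(b) gives $|\langle g,\psi\Phi\rangle|\lessapprox k^{1/4}D$. The function $\psi(\Phi-1)$ has norm $\lessapprox1$, and its spectrum lies in $b\le|n|\le b+1/\rho_j$. These modes are evanescent and satisfy $|g_n|\lessapprox k^{1/2}|f_n|+\|F_n\|$. By Lemma~\ref{LemEvan} and the evenness of $f$, we get $|\langle g,\psi(\Phi-1)\rangle|\lessapprox k^{1/4}D$. Thus $|\langle g,\psi\rangle|\lessapprox k^{1/4}D$, which bounds the remaining terms.
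\end{proof}

\subsection{Non-concentration on the cores}\label{SubCores}

By~\eqref{EqInterior} and Lemma~\ref{LemFlux}, only the trace $f$ remains to be estimated.

\begin{lemma}\label{LemCore}
There is an absolute constant $c$ such that every core $Z'$ satisfies
\[
\|f\|_{L^2(Z')}\le10\sqrt{p\theta}\,\|f\|+Ck^{1/4+c\eps}D .
\]
\end{lemma}

\begin{proof}
Let $Z'=B(q,\rho_j/\omega)$ and $H=\lfloor\omega/(q\rho_j)\rfloor$. Then $k^{2\sigma}\lesssim H\le K_j^{2\sigma}$. We split each residue class modulo $q$ into \emph{blocks} $\{n_0+qh\,|\,0\le h<H\}$.

\emph{Step 1: sparse spectra.} We use an uncertainty inequality of Donoho--Stark type~\cite{DS}. If the spectrum of $w\in L^2(\T)$ has at most $16p\theta H$ points in each block, then
\begin{equation}\label{EqSparse}
\|w\|_{L^2(Z')}\le10\sqrt{p\theta}\,\|w\| .
\end{equation}
Indeed, the function $W=H^{-2}|\sum_{h=0}^{H-1}e^{ihqx}|^2$ is at least $1/2$ on $Z'$. Its Fourier coefficients are at most $1/H$, and they are supported on $\{hq\,|\,|h|<H\}$. A translate of this set meets at most three blocks. Schur's test gives $\int_\T W|w|^2\le48p\theta\|w\|^2$, and~\eqref{EqSparse} follows.

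We shall construct a decomposition
\begin{equation}\label{EqDecomp}
f=w+e+\Op(T)g
\end{equation}
with the following properties.
\begin{itemize}
\item The spectrum of $w$ is sparse in the above sense, and $|w_n|\le|f_n|$.
\item $|e_n|\lesssim k^\eps\big(|g_n|/\langle\kappa_n\rangle+\|F_n\|\big)$.
\item $T$ is real and supported in $|n|\le k$, and $|\nabla_*^aT|\lesssim H^{-a}$ for $0\le a\le a_*$.
\end{itemize}
This proves the lemma. The term $w$ is bounded by~\eqref{EqSparse}, and the term $e$ by Lemma~\ref{LemFlux}. For the last term, any $\psi$ of norm $1$ supported in $Z'$ is localized with size $1$. Since $1/H\lesssim q^*\rho_j$, Lemma~\ref{LemLoc}(c) and (b) give $|\langle\Op(T)g,\psi\rangle|=|\langle g,\Op(T)\psi\rangle|\lesssim k^{1/4}D$.

Below, the values of $w_n$, $e_n$ and $T(n)$ which are not specified are zero.

\emph{Step 2: threshold modes and non-resonant modes.} If $\big||n|-\mu\big|\le\theta Hq$, we set $w_n=f_n$. This concerns at most $5\theta H$ points of each block. If $|n|>\mu+\theta Hq$, we set $e_n=f_n$. We call $n$ \emph{resonant} if
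\[
|n|<\mu-\theta Hq\quad\text{and}\quad\|L\kappa_n/\pi-1/2\|_\Z\le k^{-\eps}.
\]
For the other $n$ with $|n|<\mu-\theta Hq$, we have $|\cos\kappa_nL|\ge k^{-\eps}$, and we again set $e_n=f_n$. In both cases the bound on $e_n$ follows from~\eqref{EqModal}.

In a block with at most $\theta H$ resonant points, we set $w_n=f_n$ at these points. We call the other blocks \emph{dense}.

\emph{Step 3: structure of a dense block.} If a dense block exists, then $Q_j\le q\le k$. Hence $K_j\le k^{1/\eps}$ and $H\le k^{2\eps^3}$. On this block we define, for real $h$,
\[
\ell(h)=\frac{\mu-|n_0+qh|}q,\qquad
\phi(h)=\frac L\pi\sqrt{\mu^2-(n_0+qh)^2}-\frac12 .
\]
Let $I$ be the interval $\{h\in[0,H]\,|\,\ell(h)>\theta H\}$. Put $\ell_0=\inf_I\ell$ and $X=\sqrt{q\ell_0\mu}$. Then $\ell_0\ge\theta H\ge k^\sigma$ and $1\le X\le k$. Since $\ell$ is $1$-Lipschitz, $\ell\asymp\ell_0$ on $I$.

On $]-1,1[$, the derivative of order $r$ of $\sqrt{1-t^2}$ is $O((1-|t|)^{1/2-r})$. For even $r\ge2$ it has exactly this order of magnitude. This is clear near $\pm1$, and the derivative does not vanish because all the Taylor coefficients of even positive order are negative. Thus, on $I$,
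\begin{equation}\label{EqDer}
|\phi^{(r)}|\lesssim X\ell_0^{-r}\quad(r\ge1),\qquad|\phi^{(r)}|\asymp X\ell_0^{-r}\quad(r\ge2\text{ even}).
\end{equation}

Suppose that $\ell_0\le k^{\eps/5}$. Let $r$ be the least even integer with $X\ell_0^{-r}<\ell_0^{-1}$. Then $2\le r\le1/\sigma+3$ and $X\ell_0^{-r}\ge\ell_0^{-3}\ge k^{-3\eps/5}$. Lemma~\ref{LemDD} applies with $\delta=k^{-\eps}$. It shows that any $r+1$ resonant values of $h$ span a length $\gtrsim\ell_0^{2/(r(r+1))}$, which tends to infinity with $k$. The block then has $o(H)$ resonant points, a contradiction.

Therefore $\ell_0>k^{\eps/5}$. It follows that $I=[0,H]$, and by~\eqref{EqDer} that $|\phi^{(p)}|\lesssim k^{-1}$. By the pigeonhole principle and~\eqref{EqConst}, there are $p$ resonant values of $h$ among some $H_0$ consecutive integers. Let $P$ be the polynomial of degree less than $p$ which, at these $p$ points, equals the integer nearest to $\phi$. By Lagrange's formula and the definition of $d$, the polynomial $dP$ has integer coefficients. Lagrange's formula with its remainder also gives
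\[
\sup_{[0,H]}|\phi-P|\lesssim H^p(k^{-\eps}+k^{-1})\lesssim k^{-\eps/2}.
\]
Let $\mathcal P=\{h\in\Z\,|\,P(h)\in\Z\}$. This set is $d$-periodic. It contains every resonant $h$ of the block, because then $P(h)\in\frac1d\Z$ is within $O(k^{-\eps/2})$ of an integer.

\emph{Step 4: inversion on a dense block.} We set
\[
\nu(h)=\frac\pi L\Big(P(h)+\frac12\Big),\qquad G(h)=\mu^2-(n_0+qh)^2-\nu(h)^2 .
\]
The two squares have the same sign, so their leading terms do not cancel. Hence the degree of $G$ is between $2$ and $2p$, and its leading coefficient has modulus at least $\min(1,\pi^2/(Ld)^2)$.

Let $\mathcal S$ consist of $0$, $H$ and the real parts of the roots of $G$. Choose a smooth function $\gamma:\R\to[0,1]$, supported in $[0,H]$, with $|\gamma^{(a)}|\lesssim H^{-a}$. We require that $\gamma=0$ within distance $\theta H$ of $\mathcal S$, and that $\gamma=1$ at the points of $[0,H]$ at distance at least $2\theta H$ from $\mathcal S$. Then $\gamma\ne1$ for at most $(2p+2)(4\theta H+1)\le10p\theta H$ points of the block. Factorizing $G$, we find
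\begin{equation}\label{EqG}
|G|\ge1\ \text{ on }\operatorname{supp}\gamma,\qquad|(\gamma/G)^{(a)}|\lesssim H^{-a}.
\end{equation}

Let $h\in\mathcal P\cap\operatorname{supp}\gamma$ and $n=n_0+qh$. Then $\nu=\nu(h)$ satisfies $\cos\nu L=0$, $|\kappa_n-\nu|\lesssim k^{-\eps/2}$ and $G(h)=\kappa_n^2-\nu^2$. Consequently, $|\kappa_n\cos\kappa_nL|\asymp|G(h)|$ and
\[
-\frac{\tan\kappa_nL}{\kappa_n}=\frac{\cot((\kappa_n-\nu)L)}{\kappa_n}=\frac2{LG(h)}+O(1/\kappa_n).
\]
By~\eqref{EqModal},
\[
f_n=\frac{2g_n}{LG(h)}+O\big(|g_n|/\kappa_n+\|F_n\|\big).
\]
For the points $n=n_0+qh$ of the block with $h\in\mathcal P$, we replace any choice made in Step~2 by
\[
w_n=(1-\gamma(h))f_n,\qquad T(n)=\frac{2\gamma(h)}{LG(h)},\qquad e_n=\gamma(h)f_n-T(n)g_n .
\]
The other points of the block are non-resonant and keep $e_n=f_n$.

We have obtained~\eqref{EqDecomp}, with the required properties of $w$ and $e$. A shift of $n$ by $q^*=qd$ is a shift of $h$ by $d$, which preserves $\mathcal P$. So, by~\eqref{EqG}, the contribution of each block to $T$, extended by zero, satisfies $|\nabla_*^aT|\lesssim H^{-a}$. At most two blocks contribute to $\nabla_*^aT(n)$ at a given $n$. This ends the proof.
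\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThMain}(ii)]
There are at most $Mj_*$ cores, and $10Mj_*\sqrt{p\theta}=1/2$ by~\eqref{EqConst}. Lemmas~\ref{LemLoc}(a) and~\ref{LemCore} therefore give $\|f\|\lessapprox k^{1/4}D$. By~\eqref{EqInterior}, Lemma~\ref{LemFlux} and~\eqref{EqEnergy},
\[
\|u\|^2\lesssim k^{1/2+c\eps}D^2\lesssim k^{1/2+c\eps}\big(\|F\|\|u\|+\|F\|^2+k^{-4}\|u\|^2\big),
\]
with an absolute constant $c$. We choose $\eps$ so that $c\eps\le\min(1,s-1/2)$. Then $\|u\|\lesssim k^s\|F\|$ for large $k$. The sets~\eqref{EqE} depend only on $\eps$ and $K_0$, hence only on $s$ and $\delta$.
\end{proof}

\subsection{Optimality of the exponent}\label{SubLow}

We construct a grazing quasimode. Resonances with the other modes are avoided by averaging over the depth, in the spirit of Hassell's work on the stadium~\cite{Hassell}. The average is controlled by Kolmogorov's classical bound for functions with nonnegative imaginary part.

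\begin{proof}[Proof of Theorem~\ref{ThMain}(iii)]
Fix $\chi$ and $0<L_1<L_2$. Constants may now depend on these data. Let $(e_n)_{n\ge0}$ be the orthonormal cosine basis of $L^2(]0,\pi[)$. In this proof, coefficients are taken in this basis.

\emph{Step 1: an auxiliary problem on $\Gamma$.} Let $m$ be a large integer and $b_n=|m^2-n^2|^{1/2}$. Then $b_n\ge\sqrt m$ for $n\ne m$. For complex $L$ with $\Re L>0$ and for $n<m$, let $z_n=\sqrt{b_n^2L^2+\pi^2}$, with the principal branch. We define the diagonal operator $\Lambda(L)$ by
\[
\Lambda_n=b_n\cot z_n\ \ (n<m),\qquad\Lambda_m=0,\qquad\Lambda_n=b_n\ \ (n>m).
\]
The operator $\mathcal M(L)=\Lambda(L)-im\chi$ is Fredholm of index zero from $H^1(]0,\pi[)$ to $L^2(]0,\pi[)$.

In the quadrant $\Re L>0$, $\Im L>0$, we have $\Im z_n>0$, so $\Im\Lambda_n<0$ for $n<m$. Suppose that $\mathcal M(L)f=0$ there. The imaginary part of $\langle\mathcal Mf,f\rangle$ gives $\chi f=0$ and $f_n=0$ for $n<m$. The real part then gives $f_n=0$ for $n>m$. As $\chi e_m\ne0$, we get $f=0$. Hence $\mathcal M(L)$ is invertible in the quadrant.

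The dependence on $L$ is through a meromorphic perturbation of finite rank. So $\mathcal M(L)^{-1}$ is meromorphic in $\Re L>0$, and $\mathcal M(L)$ is defined and invertible for all but finitely many $L\in[L_1,L_2]$. We set
\[
f=\mathcal M(L)^{-1}e_m,\qquad\Sigma(L)=f_m=\overline{\langle\mathcal Mf,f\rangle}.
\]
Then $\Sigma$ is holomorphic in the quadrant, with $\Im\Sigma\ge0$.

\emph{Step 2: averaging over the depth.} At $L=1+i$ we have $\cot z_n=-i+o(1)$ as $m\to\infty$, uniformly in $n<m$. Taking the real part of $e^{i\pi/4}\langle\mathcal Mf,f\rangle$, we find
\[
\sqrt m\,\|f-\Sigma e_m\|^2+m\int_\Gamma\chi|f|^2\le2|\Sigma| .
\]
By the Riemann--Lebesgue lemma, $\int_\Gamma\chi e_m^2\to\frac1\pi\int_\Gamma\chi>0$. Hence
\[
|\Sigma|^2\lesssim\int_\Gamma\chi|f|^2+\|f-\Sigma e_m\|^2\lesssim m^{-1/2}|\Sigma|,
\]
that is, $|\Sigma(1+i)|\lesssim m^{-1/2}$.

The function $U=\Re\big((m^{-1/2}-i\Sigma)^{1/2}\big)$ is positive and harmonic in the quadrant, and $U\ge|\Sigma|^{1/2}/\sqrt2$. The Poisson representation in the variable $L^2$ and Fatou's lemma give
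\[
\int_{L_1}^{L_2}|\Sigma(L)|^{1/2}\,dL\lesssim U(1+i)\lesssim m^{-1/4}.
\]
Let $t\ge1$. Outside a subset of $[L_1,L_2]$ of measure at most $Ct^{-1/2}$, we therefore have
\begin{equation}\label{EqGood}
m\int_\Gamma\chi|f|^2=\Im\Sigma\le|\Sigma|\le tm^{-1/2}.
\end{equation}

\emph{Step 3: the quasimode.} Let $L$ satisfy~\eqref{EqGood}, and let $\lambda=k^2=m^2+\pi^2/L^2$. Then $z_n=\kappa_nL$ for $n<m$. Fix a smooth function $\zeta$, equal to $1$ near $0$ and to $0$ on $[L_1/2,\infty[$. We define $v=\sum v_n(y)e_n(x)\in V(\Omega)$ by
\begin{align*}
v_n&=\frac{f_n}{\sin z_n}\Big[\sin\kappa_n(L-y)+\Big(1-\frac{b_n}{\kappa_n}\Big)\cos z_n\ \zeta(y)\sin\kappa_ny\Big]&&(n<m),\\
v_m&=\frac L\pi\sin\frac{\pi y}L+\Sigma\,\zeta(y),\\
v_n&=f_n\,\zeta(y)e^{-b_ny}&&(n>m).
\end{align*}
In all cases, $v_n(0)=f_n$ and $-v_n'(0)=\Lambda_nf_n-\delta_{nm}$. Thus $\frac{\del v}{\del n}=\Lambda f-e_m=im\chi f$ on $\Gamma$. So $v$ solves~\eqref{EqHelm} with
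\[
F=(\Delta+k^2)v,\qquad\eta=(\alpha+im)\chi^{1/2}f .
\]
By~\eqref{EqGood}, $\|\eta\|^2\lesssim tm^{1/2}$. Also $\|v\|\ge\|v_m\|\gtrsim1$ when $m$ is large in terms of $t$.

We estimate $F$ mode by mode. First, $\|F_m\|\lesssim|\Sigma|\le tm^{-1/2}$. For $n<m$, we have $\kappa_n-b_n\lesssim m^{-1/2}$, hence
\[
\|F_n\|\lesssim m^{-1/2}|f_n/\sin z_n|\lesssim m^{-1/2}\|v_n\|.
\]
For $n>m$, we have $\|F_n\|^2\lesssim|f_n|^2/b_n$ and $b_nf_n=im(\chi f)_n$, hence
\[
\sum_{n>m}\|F_n\|^2\lesssim m^{-3/2}m^2\|\chi f\|^2\le t/m .
\]
Altogether, $\|F\|\lesssim tm^{-1/2}\|v\|$. With $R=R(k,\chi)$, estimate~\eqref{EqComp} now reads
\[
1\lesssim tRm^{-1/2}+(tRm^{-1/2})^{1/2}.
\]
Therefore $R(k,\chi)\gtrsim k^{1/2}/t$.

By Fatou's lemma, the set of $L\in[L_1,L_2]$ for which~\eqref{EqGood} fails for all large $m$ has measure at most $Ct^{-1/2}$. For every other $L$, $\limsup R(k,\chi)/k^{1/2}>0$. Since $t$, $L_1$ and $L_2$ are arbitrary, the proof is complete.
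\end{proof}

\section{Frequency range energy and time decay}\label{SecEnergy}

\subsection{Energy on a frequency range}

The numerical part of~\cite{MMR} minimizes the integral of $\|u\|^2$ over a range of frequencies. We consider this energy on an octave and for the worst volume source:
\[
\hat J_K(\chi)=\sup_{\|F\|=1}\int_K^{2K}\|u(k,\chi)\|^2\,dk .
\]
Here $u(k,\chi)$ solves~\eqref{EqHelm} with $\lambda=k^2$ and $\eta=0$, and $F$ does not depend on $k$.

\begin{theorem}\label{ThRange}
Assume~\eqref{EqAlpha}. For all $\beta\in\,]0,1[$ and $s>1/2$ there is $\chi\in U_{ad}(\beta)$ such that, for every $L$ and all large $K$,
\[
\hat J_K(\chi)\lesssim K^{s-1},\qquad\text{whereas}\qquad\hat J_K(1)\asymp1 .
\]
\end{theorem}

\begin{proof}
The lower bound on $\hat J_K(1)$ follows from~\eqref{EqPeak}, which holds on an interval of values of $k$ of length $\asymp K^{-2}$. By Theorem~\ref{ThMain}, it remains to show that $R(k,\chi)\lesssim k^s$ implies $\hat J_K(\chi)\lesssim K^{s-1}$.

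Let $\|F\|=1$. For $\Im\lambda>0$, let $v_\lambda$ solve~\eqref{EqHelm} with $\eta=0$ and with $\alpha$ replaced by $-iK$. The function $\Theta(\lambda)=-\int_\Omega v_\lambda\overline F$ is holomorphic, and
\[
\Im\Theta=\Im\lambda\,\|v_\lambda\|^2+K\int_\Gamma\chi|v_\lambda|^2\ge0,\qquad|\Theta|\le1/\Im\lambda .
\]
So $\Theta$ is the Cauchy transform of a positive measure of mass at most $1$. The integral of $\Im\Theta$ over any horizontal line is then at most $\pi$.

Take $\lambda=k^2+iK^{-s}$ with $k\in[K,2K]$. The difference $u(k,\chi)-v_\lambda$ solves the Helmholtz problem with the sources $iK^{-s}v_\lambda$ and $-(\alpha+iK)\chi^{1/2}v_\lambda$. By~\eqref{EqComp},
\[
\|u(k,\chi)\|^2\lesssim\|v_\lambda\|^2+K^{s+1}\int_\Gamma\chi|v_\lambda|^2=K^s\Im\Theta(k^2+iK^{-s}).
\]
We integrate this inequality, using $dk=d(k^2)/(2k)$.
\end{proof}

\subsection{Decay of the energy in time}

We now take $\alpha(k)=-ik$, which corresponds to the wave equation
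\[
\del_t^2w=\Delta w\text{ in }\Omega,\quad
\frac{\del w}{\del n}=0\text{ on }\Gamma_{Neu},\quad w=0\text{ on }\Gamma_{Dir},\quad
\frac{\del w}{\del n}+\chi\,\del_tw=0\text{ on }\Gamma .
\]
This equation defines a contraction semigroup on $V(\Omega)\times L^2(\Omega)$, whose squared norm is the energy $\|\nabla w\|^2+\|\del_tw\|^2$. The generator is $\mathcal A(u,v)=(v,\Delta u)$, with the boundary conditions included in its domain. We set
\[
\mathcal E_\chi(t)=\|e^{t\mathcal A}\mathcal A^{-1}\|^2 .
\]
This is the largest energy at time $t$ of a classical solution whose initial data satisfy $\|\mathcal A(w_0,w_1)\|\le1$.

\begin{theorem}\label{ThDecay}
\begin{enumerate}
\item[(i)] For the full wall and every $L$, $\mathcal E_1(t)=O(t^{-\vartheta})$ if and only if $\vartheta\le1$.
\item[(ii)] For all $\beta\in\,]0,1[$ and $\vartheta<4/3$, there is $\chi\in U_{ad}(\beta)$ such that $\mathcal E_\chi(t)=O(t^{-\vartheta})$ for every $L$.
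\item[(iii)] For every distribution $\chi$ and almost every $L$, $\mathcal E_\chi(t)$ is not $O(t^{-\vartheta})$ for any $\vartheta>4/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the theorem of Borichev and Tomilov~\cite[Theorem~2.4]{BT}. It concerns a bounded semigroup on a Hilbert space whose generator has no spectrum on $i\R$. For $r>0$, it states that $\|(\mathcal A+ik)^{-1}\|=O(|k|^r)$ as $|k|\to\infty$ if and only if $\|e^{t\mathcal A}\mathcal A^{-1}\|=O(t^{-1/r})$ as $t\to\infty$.

The operator $\mathcal A$ is invertible by the Lax--Milgram theorem, and negative $k$ reduce to positive $k$ by complex conjugation. For $k>0$, the equation $(\mathcal A+ik)(u,v)=(w_0,w_1)$ is equivalent to $iku=w_0-v$ together with
\begin{equation}\label{EqGen}
\forall\varphi\in V(\Omega)\qquad
\mathfrak a(v,\varphi)=\int_\Omega\nabla w_0\cdot\nabla\varphi+ik\int_\Omega w_1\varphi,
\end{equation}
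where $\lambda=k^2$. It is uniquely solvable by Lemma~\ref{LemWP}.

Let $k\ge1$, $R=R(k,\chi)$ and $\|(w_0,w_1)\|\le1$. We test~\eqref{EqGen} with the Helmholtz solution $\varphi$ for the source $F=\overline v$. By~\eqref{EqEnergy}, $\|\nabla\varphi\|+k\|\varphi\|\lesssim(1+kR)\|v\|$, so $\|v\|\lesssim1+kR$. Testing with $\overline v$ gives $\|\nabla v\|\lesssim k\|v\|+1$, and hence $\|\nabla u\|\lesssim1+kR$. Conversely, if $w_0=0$, then $v$ is the Helmholtz solution for $F=-ikw_1$. We have shown that
\[
kR(k,\chi)\le\|(\mathcal A+ik)^{-1}\|\lesssim1+kR(k,\chi).
\]
Thus, for $\vartheta>0$, $\mathcal E_\chi(t)=O(t^{-\vartheta})$ if and only if $R(k,\chi)=O(k^{2/\vartheta-1})$. The three statements follow from Theorem~\ref{ThMain}.
\end{proof}

\subsection{Rooms of higher dimension}

\begin{theorem}\label{ThDim}
Let $Y\subset\R^{N}$, $N\ge1$, be a bounded $H^1$-extension domain, for example a box or an $(\eps,\infty)$-domain with a fractal boundary. Consider the room $\Omega\times Y$, with the absorbing wall $\Gamma\times Y$ and the Neumann condition on $\Omega\times\del Y$. Theorems~\ref{ThMain}, \ref{ThRange} and~\ref{ThDecay} hold in this room for distributions $\chi$ which depend only on $x$.
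\end{theorem}

\begin{proof}
We expand in the Neumann eigenfunctions of $Y$, with eigenvalues $0=\xi_0\le\xi_1\le\dots$. The Helmholtz problem becomes the orthogonal sum of the problems~\eqref{EqHelm} with $\lambda=k^2-\xi_l$. The upper bounds in Theorem~\ref{ThMain}(i) and (ii) were proved uniformly in $\lambda\le k^2$. The lower bounds, including~\eqref{EqPeak}, follow from the term $l=0$. The proofs of~\eqref{EqComp} and of Theorems~\ref{ThRange} and~\ref{ThDecay} do not use the dimension.
\end{proof}

In particular, in every three-dimensional rectangular room, an absorber covering an arbitrarily small part of one wall gives the decay $O(t^{-4/3+\eps})$, against $t^{-1}$ for the full wall. In dimension three and higher, we do not know whether a distribution depending on all the wall variables can do better still.

\begin{thebibliography}{99}

\bibitem{AK} B.~Achammer and P.~Kleinhenz, \emph{Optimal decay for waves damped by superellipses}, arXiv:2606.06166.

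\bibitem{AL} N.~Anantharaman and M.~L\'eautaud, \emph{Sharp polynomial decay rates for the damped wave equation on the torus}, with an appendix by S.~Nonnenmacher, Anal. PDE, 7 (2014), pp.~159--214.

\bibitem{BPS} C.~Batty, L.~Paunonen, and D.~Seifert, \emph{Optimal energy decay for the wave-heat system on a rectangular domain}, arXiv:1803.05405.

\bibitem{BT} A.~Borichev and Y.~Tomilov, \emph{Optimal polynomial decay of functions and operator semigroups}, Math. Ann., 347 (2010), pp.~455--478.

\bibitem{DK} K.~Datchev and P.~Kleinhenz, \emph{Sharp polynomial decay rates for the damped wave equation with H\"older-like damping}, arXiv:1908.05631.

\bibitem{DS} D.~L.~Donoho and P.~B.~Stark, \emph{Uncertainty principles and signal recovery}, SIAM J. Appl. Math., 49 (1989), pp.~906--931.

\bibitem{Hassell} A.~Hassell, \emph{Ergodic billiards that are not quantum unique ergodic}, Ann. of Math., 171 (2010).

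\bibitem{HRT} M.~Hinz, A.~Rozanova-Pierrat, and A.~Teplyaev, \emph{Non-Lipschitz uniform domain shape optimization in linear acoustics}, arXiv:2008.10222.

\bibitem{HS} M.~N.~Huxley and P.~Sargos, \emph{Points entiers au voisinage d'une courbe plane de classe $C^n$}, Acta Arith., 69 (1995), pp.~359--366.

\bibitem{MMR} F.~Magoul\`es, M.~Menoux, and A.~Rozanova-Pierrat, \emph{Frequency range non-Lipschitz parametric optimization of a noise absorption}, arXiv:2409.06292.

\bibitem{MNOR} F.~Magoul\`es, T.~P.~K.~Nguyen, P.~Omnes, and A.~Rozanova-Pierrat, \emph{Optimal absorption of acoustical waves by a boundary}, arXiv:2003.13250.

\bibitem{MP} I.~Mazari and Y.~Privat, \emph{Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients}, arXiv:2110.05930.

\bibitem{Morse} P.~M.~Morse, \emph{Some aspects of the theory of room acoustics}, J. Acoust. Soc. Am., 11 (1939).

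\bibitem{MB} P.~M.~Morse and R.~H.~Bolt, \emph{Sound waves in rooms}, Rev. Mod. Phys., 16 (1944), pp.~69--150.

\bibitem{PSV} L.~Paunonen, D.~Seifert, and N.~Vanspranghe, \emph{Admissibility theory in abstract Sobolev scales and transfer function growth at high frequencies}, arXiv:2412.14786.

\bibitem{Stahn} R.~Stahn, \emph{Optimal decay rate for the wave equation on a square with constant damping on a strip}, arXiv:1607.03633.

\bibitem{W1} R.~P.~T.~Wang, \emph{Sharp polynomial decay for waves damped from the boundary in cylindrical waveguides}, arXiv:2105.06566.

\bibitem{W2} R.~P.~T.~Wang, \emph{Stabilisation of waves on product manifolds by boundary strips}, arXiv:2109.03928.

\end{thebibliography}
\end{document}
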